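\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\cone}{cone}

\title[Direction-free second-order conditions]{Direction-free second-order optimality conditions for multiobjective problems with $C^{1,1}$ data}
\author{Claude}
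\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the usual second-order necessary conditions for constrained problems with $C^{1,1}$ data, the multiplier and the generalized Hessian depend on the critical direction. We determine when one multiplier and one generalized Hessian serve all directions. For multiobjective problems with conic constraints in Banach spaces, and apart from critical cones of low dimension, this is guaranteed in exactly two cases: the Fritz John multipliers span a line and the critical cone is ellipsoidal, or they span a plane and the critical cone is a subspace. When the multiplier is unique, we also characterize all sets of directions that must share a generalized Hessian. The criterion is an inequality for Dirichlet eigenvalues of the critical cone.
\end{abstract}

\maketitle

\section{Introduction}

Let $D$ be an open subset of a Banach space $X$. Let $Y$ and $Z$ be two further Banach spaces, and let $Q\subset Z$ be closed and convex with $\inte Q\neq\emptyset$. We study the problem
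\[
(P)\qquad
\begin{cases}
\mathrm{Min}_{\R^m_+}\,F(x)=(f_1(x),\dots,f_m(x))\\
\text{subject to } H(x)=0,\ G(x)\in Q.
\end{cases}
\]
The maps $F\colon D\to\R^m$, $H\colon D\to Y$ and $G\colon D\to Z$ are of class $C^{1,1}$, that is, they have locally Lipschitz derivatives.

For a $C^2$ nonlinear program with a unique multiplier, the second-order necessary condition says that \emph{one} quadratic form is nonnegative on the \emph{whole} critical cone. The condition of Hiriart-Urruty, Strodiot and Nguyen \cite{HSN} for $C^{1,1}$ programs has the quantifiers in the opposite order: each direction receives its own generalized Hessian. The same dependence on the direction appears in the infinite-dimensional theories of Cominetti and Correa \cite{CC}, P\'ales and Zeidan \cite{PZ94}, and Georgiev and Zlateva \cite{GZ}. Our starting point is the work of Huy, Kien, Lee and Tuyen \cite{HKLT}. They treat $(P)$ by means of the second-order subdifferential
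\[
\partial^2f(\hat x)(d)=\partial\langle f'(\cdot),d\rangle(\hat x),
\]
where $\partial$ is Clarke's subdifferential, and they select a multiplier and second-order subgradients for each critical $d$. Conditions based on the limiting second-order subdifferential also make a selection for each $d$ \cite{AT,CLY}. Those based on Fr\'echet-type constructions hold for all second-order subgradients \cite{CLY,KKMP}, but there may be none.

Two partial results on exchanging the quantifiers are known. For unconstrained scalar problems in $\R^n$, a positive semidefinite generalized Hessian is supplied by the maximum principles of Bony and Jensen; see \cite{CIL,IP}, and \cite{BDS} for a related question. For $C^2$ data, only the multiplier is at stake. It cannot be fixed in general \cite{Ani,Aru}. Baccari and Trad \cite{BT} deduced from Yuan's lemma \cite{Yuan} that it can be fixed when the multipliers form a segment and the critical cone is a subspace or a half of one. Later developments are described in \cite{AHRS,SX}. Arutyunov \cite{Aru} showed that some multiplier always has a Hessian of controlled index, and refinements appear in \cite{AK}.

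In this paper we determine, in terms of the first-order data of $(P)$, when the exchange is valid. Let $k$ be the dimension of the cone of Fritz John multipliers and $\Cr$ the critical cone. Under the hypotheses of Theorem \ref{main}, which do not include Robinson's condition, one multiplier and one generalized Hessian are guaranteed to serve all of $\Cr$ if and only if
\[
k=1\text{ and $\Cr$ is ellipsoidal},\qquad\text{or}\qquad k=2\text{ and $\Cr$ is a subspace}.
\]
Thus the classical condition survives on Lorentz cones of every dimension, and Yuan's lemma has a $C^{1,1}$ version. On the other hand, the condition can fail under linear independence of the constraints as soon as three of them are weakly active. The half-space case of \cite{BT} fails as well. For a unique multiplier, Theorem \ref{spectral} identifies all subsets of $\Cr$ on which the exchange is valid. Its criterion is that certain Brownian motions have infinite mean exit time from $\Cr$.

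Section \ref{S2} develops the tools: generalized Hessians, and superharmonic functions that are positive on a cone. Section \ref{S3} contains the optimality conditions and their converses.

\section{Generalized Hessians and homogeneous barriers}\label{S2}

The letters $E,E',E_0$ denote finite-dimensional subspaces of $X$, each with a Euclidean norm $|\cdot|$. The \emph{index} of a symmetric bilinear form on a space $N$ is the supremum of the dimensions of the subspaces of $N$ on which it is negative definite. A form $A$ is \emph{nonnegative on} $S$ if $A(d,d)\ge0$ for all $d\in S$. A map $g$ is \emph{homogeneous} if $g(te)=t^2g(e)$ for $t\ge0$.

\subsection{Generalized Hessians}
Let $\Theta\colon D\to\R^k$ be of class $C^{1,1}$. We write $\nabla^2_E\Theta(x)$ for the second derivative at $0$ of the map $E\ni e\mapsto\Theta(x+e)$, when it exists. By Rademacher's theorem it exists almost everywhere on each translate of $E$. The next definition follows the construction of generalized Jacobians in \cite{PZ07}.

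\begin{definition}
Let $\Hs_E\Theta(\hat x)$ be the set of limits of sequences $\nabla_E^2\Theta(x_i)$ with $x_i\to\hat x$. A symmetric bilinear map $A\colon X\times X\to\R^k$ is a \emph{limiting Hessian} of $\Theta$ at $\hat x$ if $A|_E\in\Hs_E\Theta(\hat x)$ for every $E$. It is a \emph{generalized Hessian} if $A|_E\in\operatorname{conv}\Hs_E\Theta(\hat x)$ for every $E$. These two sets are denoted by $\Hs\Theta(\hat x)$ and $\Hs^c\Theta(\hat x)$.
\end{definition}

For a function $f$ on $\R^n$, the set $\Hs^cf(\hat x)$ is the generalized Hessian of \cite{HSN}.

\begin{proposition}\label{basic}
\begin{enumerate}[\rm(i)]
\item Both sets are compact for pointwise convergence, $\Hs^c\Theta(\hat x)$ is convex, and $\lambda\cdot\Hs\Theta(\hat x)\subset\Hs(\lambda\cdot\Theta)(\hat x)$ for $\lambda\in\R^k$.
\item Let $\mathcal F$ be a closed set of bilinear maps on $E$. Suppose that for every $E'\supset E$ some element of $\Hs_{E'}\Theta(\hat x)$ restricts to an element of $\mathcal F$. Then so does some element of $\Hs\Theta(\hat x)$.
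\item If $f$ is real-valued and $A\in\Hs^cf(\hat x)$, then $A(d,\cdot)\in\partial^2f(\hat x)(d)$ for all $d\in X$.
\end{enumerate}
\end{proposition}

\begin{proof}
The sets $\Hs_E\Theta(\hat x)$ are closed, and they are bounded by a Lipschitz constant of $\Theta'$ near $\hat x$. So (i) follows from Tychonoff's theorem and the definitions. Restriction maps $\Hs_{E'}\Theta(\hat x)$ into $\Hs_E\Theta(\hat x)$ when $E\subset E'$. For (ii), extend the given elements by zero outside $E'\times E'$ and take a pointwise cluster point along the directed set of all $E'$. For (iii), note that $\nabla_E^2f(x)(d,h)$ is the derivative of $\langle f'(\cdot),d\rangle$ at $x$ in the direction $h$. Its limits as $x\to\hat x$ do not exceed the Clarke derivative at $\hat x$ in that direction.
\end{proof}

The following example shows that the exchange of quantifiers can fail even if every linear selection of $\partial^2f(\hat x)$ is allowed.

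\begin{example}\label{ex}
On $\R^4$ put $y_i(x)=x_i+\frac1{10}\sum_jx_j$, and let $g=(y_1y_2y_3y_4)^{1/2}$ on the cone where all $y_i>0$. Let $d$ be one of the six permutations of $(4,4,-1,-1)$. Two of the numbers $a_i=y_i(d)/y_i(x)$ are positive and two are negative, so
\[
g''(x)(d,d)=g(x)\Big[\tfrac14\Big(\sum a_i\Big)^2-\tfrac12\sum a_i^2\Big]<0 .
\]
Let $\zeta$ be a smooth function of $x/|x|$, supported where all $y_i>0$ and equal to $1$ near $\R^4_+\setminus\{0\}$. The convex function $b(x)=\int_{[0,1]^4}\min\{\xi\cdot x,0\}^2\,d\xi$ is $C^2$ off the origin. It vanishes on $\R^4_+$ and has a positive definite Hessian elsewhere. For large $M$, the homogeneous $C^{1,1}$ function $f=\zeta g-Mb$ therefore satisfies $f''(x)(d,d)\le-c<0$ for all $x\ne0$ and all six vectors $d$.

The origin is a strict minimizer of $f$ on $\R^4_+$, and the critical cone is $\R^4_+$. Let $A$ be linear with $Ad\in\partial^2f(0)(d)$ for all $d$, and let $\mathbf 1=(1,1,1,1)$. Summing over the six vectors gives
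\[
50\operatorname{tr}A+\langle A\mathbf 1,\mathbf 1\rangle=\sum\langle Ad,d\rangle\le-6c .
\]
Hence $A$ is not nonnegative on $\R^4_+$.
\end{example}

For a differentiable map $\Theta$ put $R\Theta(x;h)=\Theta(x+h)-\Theta(x)-\Theta'(x)h$. On a ball where $\Theta'$ has Lipschitz constant $c$,
\begin{equation}\label{lip}
|R\Theta(x;a)-R\Theta(x;b)|\le c\max\{\|a\|,\|b\|\}\,\|a-b\| .
\end{equation}
We use Jensen's lemma \cite[Lemma A.3]{CIL} in the following form. If a $C^{1,1}$ function $g$ on $\R^n$ has a strict local minimum at $0$, then every neighbourhood of $0$ contains a set of positive measure of points at which $g$ plus some linear function has a local minimum.

\begin{lemma}\label{jensen}
Let $x_j\to\hat x$, $\lambda_j\to\lambda$ and $\delta_j\downarrow0$, and let $B_j\to B$ be symmetric bilinear forms on $E$. Suppose that
\[
\lambda_j\cdot R\Theta(x_j;h)\ge\tfrac12B_j(h,h)-\delta_j|h|^2
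\]
for all sufficiently small $h$ in a subspace $E_j\subset E$ of codimension at most $r$. Then there is $A\in\Hs\Theta(\hat x)$ such that $\lambda\cdot A-B$ has index at most $r$ on $E$.
\end{lemma}

\begin{proof}
Fix $E'\supset E$ and write its vectors as $h+h'$ with $h\in E_j$ and $h'\perp E_j$. By \eqref{lip}, for large $M_j$ the function
\[
\lambda_j\cdot R\Theta(x_j;h+h')-\tfrac12B_j(h,h)+3\delta_j|h|^2+M_j|h'|^2
\]
has a strict local minimum at $0$. The theorems of Jensen and Rademacher give a point $x_j'$, within $1/j$ of $x_j$, at which $\nabla^2_{E'}\Theta$ exists and
\[
\lambda_j\cdot\nabla^2_{E'}\Theta(x_j')(h,h)\ge B_j(h,h)-6\delta_j|h|^2\qquad(h\in E_j).
\]
A subsequence converges to some $A'\in\Hs_{E'}\Theta(\hat x)$ for which $\lambda\cdot A'-B$ has index at most $r$ on $E$. This is a closed condition, so Proposition \ref{basic}(ii) applies.
\end{proof}

The hypothesis of Lemma \ref{jensen} will be obtained by minimizing a quotient. We write $\delta^*(\nu;\Gamma)=\sup_{y\in\Gamma}\nu\cdot y$ and $\chi(e)=\log(1+|e|^2)$.

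\begin{lemma}\label{touch}
Let $u\colon U\to\R^p$ and $v\colon U\to(0,\infty)$ be $C^1$ on an open set $U\subset E$, with
\[
v(e)\le c(1+|e|^2),\qquad |v'(e)|\le c(1+|e|^2)^{1/2}.
\]
Let $\Gamma\subset\R^p$ be nonempty, closed and convex, and let $\eps>0$. Suppose that
\[
J=\dist(u/v,\Gamma)+\eps\chi
\]
has a local minimum at $e_*$ and that $\theta=\dist(u(e_*)/v(e_*),\Gamma)>0$. Then there is a unit vector $\nu$ such that $\beta=\delta^*(\nu;\Gamma)+\theta$ is finite and
\[
R(\nu\cdot u-\beta v)(e_*;h)\ge-4c\eps|h|^2
\]
for all sufficiently small $h$ in a subspace of codimension at most $p-1$.
\end{lemma}

\begin{proof}
Put $y=u/v$. Let $a$ be the point of $\Gamma$ nearest to $y(e_*)$, and let $\nu=(y(e_*)-a)/\theta$. Then $\delta^*(\nu;\Gamma)=\nu\cdot a$ and $\beta=\nu\cdot y(e_*)$. Restrict $h$ to the subspace on which $y'(e_*)h\in\R\nu$. There the component of $y(e_*+h)-a$ orthogonal to $\nu$ is $o(|h|)$. Hence
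\[
\dist(y(e_*+h),\Gamma)\le\nu\cdot(y(e_*+h)-a)+o(|h|^2).
\]
Use the minimality of $e_*$ and multiply by $v(e_*+h)$. For $g=\nu\cdot u-\beta v$ this gives
\begin{align*}
g(e_*+h)&\ge-\eps v(e_*+h)\big(\chi(e_*+h)-\chi(e_*)\big)+o(|h|^2)\\
&=-\eps\big[v\,\chi'h+(v'h)(\chi'h)+\tfrac12v\,\chi''(h,h)\big]+o(|h|^2),
\end{align*}
where the coefficients are evaluated at $e_*$. Since $g(e_*)=0$, the linear terms of the two sides agree on the subspace. It remains to use $|\chi'|\le2(1+|e|^2)^{-1/2}$ and $\chi''(h,h)\le2|h|^2/(1+|e|^2)$.
\end{proof}

\subsection{Homogeneous barriers}
Let $\dim E=n\ge2$, let $\Sp$ be the unit sphere of $E$, and let $T\subset E$ be a closed cone. The first Dirichlet eigenvalue of $T\cap\Sp$ is
\[
\varrho(T)=\inf\Big\{\int_\Sp|\nabla\phi|^2:\ \phi\in H^1(\Sp),\ \int_\Sp\phi^2=1,\ \phi=0\text{ a.e. outside }T\Big\}.
\]
It equals $+\infty$ if $T$ is a null set. When it is finite, it is attained at some $\phi\ge0$, by Rellich's theorem. For $n=1$ and $T\ne\{0\}$ we put $\varrho(T)=0$. The next two lemmas show that $2n$ is the critical value.

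\begin{lemma}\label{fat}
Let $\varrho(T)\le2n$. Let $\psi\colon E\to\R$ have a Lipschitz gradient, with $\psi(0)=0$, $\psi'(0)=0$ and $\psi\ge0$ on $T$. Then there is no $c>0$ such that $\Delta\psi\le-c$ almost everywhere.
\end{lemma}

\begin{proof}
The case $n=1$ is clear. For $n\ge2$ put $U(s,\omega)=\exp(-2s)\,\psi(\exp(s)\omega)$, where $s\in\R$ and $\omega\in\Sp$. Then $U$ and $U_s$ are bounded, and
\[
\Delta\psi=U_{ss}+(n+2)U_s+2nU+\Delta_\Sp U .
\]
Let $\phi\ge0$ attain $\varrho(T)$, and test its Euler--Lagrange equation with $U(s,\cdot)\min\{\phi/\delta,1\}$. The term $\delta^{-1}\int_{0<\phi<\delta}U|\nabla\phi|^2$ is nonnegative. Dropping it and letting $\delta\to0$, we get
\[
\int\nabla\phi\cdot\nabla U\le\varrho(T)\int\phi U\le2n\int\phi U .
\]
If $\Delta\psi\le-c$, then $y(s)=\int\phi\,U(s,\cdot)$ therefore satisfies $y''+(n+2)y'\le-c\int\phi<0$ almost everywhere. This is impossible, because $y'+(n+2)y$ is bounded on $\R$.
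\end{proof}

\begin{lemma}\label{barrier}
Let $T$ be a closed cone contained in a closed half-space. Suppose that $T+d\subset T$ for some $d$ with $-d\notin T$, and that $\varrho(T)>2n$. Then there is a homogeneous function $g$, smooth off the origin, such that $g>0$ on $T\setminus\{0\}$ and $\Delta g<0$ on $E\setminus\{0\}$.
\end{lemma}

The geometric hypotheses hold for every closed convex cone that is not a subspace. Note also that such a function $g$ is of class $C^{1,1}$.

\begin{proof}
Put $\Sigma=T\cap\Sp$ and $\mathcal L=\Delta_\Sp+2n$. We need $g\in C^\infty(\Sp)$ with $g>0$ on $\Sigma$ and $\mathcal Lg<0$ on $\Sp$. Suppose there is none. Separate the subspace of pairs $(g|_\Sigma,-\mathcal Lg)$ from the open positive cone of $C(\Sigma)\times C(\Sp)$. We obtain nonnegative measures $\nu$ on $\Sigma$ and $w$ on $\Sp$, not both zero, such that
\begin{equation}\label{dual}
\int g\,d\nu=\int\mathcal Lg\,dw\qquad(g\in C^\infty(\Sp)).
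\end{equation}
By Weyl's lemma, $w$ is a smooth solution of $\mathcal Lw=0$ on $\Omega=\Sp\setminus\Sigma$.

The set $\Omega$ is connected. Indeed, if $e\notin T$, then $e-td\notin T$ for all $t\ge0$, and the direction of $e-td$ tends to $-d/|d|\in\Omega$. Moreover $\Omega$ contains an open hemisphere, whose first Dirichlet eigenvalue is $n-1$. So it contains a closed cap $B$ with first eigenvalue $\varrho_B<2n$. For the corresponding positive eigenfunction $\phi$, Green's formula gives
\[
(2n-\varrho_B)\int_Bw\phi=\int_{\partial B}w\,\partial_{\mathbf n}\phi\le0 .
\]
Thus $w=0$ on $B$. By the strong minimum principle $w=0$ on $\Omega$, so $w$ is supported in $\Sigma$.

Some open neighbourhood $U$ of $\Sigma$ has first Dirichlet eigenvalue greater than $2n$. Otherwise the normalized eigenfunctions of shrinking neighbourhoods would have a weak limit in $H^1(\Sp)$ showing that $\varrho(T)\le2n$. Hence $\int(|\nabla h|^2-2nh^2-2h)$ has a minimizer $h\ge0$ in $H_0^1(U)$. It is smooth in $U$ and satisfies $\mathcal Lh=-1$ there. Apply \eqref{dual} to a smooth function that equals $h$ near $\Sigma$. This gives $0\le-w(\Sigma)$. So $w=0$, and then $\nu=0$, a contradiction.
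\end{proof}

\begin{definition}
A finite-dimensional convex cone is \emph{ellipsoidal} if it is a subspace or if, in suitable coordinates $e_1,\dots,e_n$ on its span, it has the form
\begin{equation}\label{lor}
\big\{e:\ e_1\ge(e_2^2+\dots+e_r^2)^{1/2}\big\},\qquad 1\le r\le n .
\end{equation}
A convex cone $S\subset X$ is ellipsoidal if $S\cap E$ is ellipsoidal for every $E$.
\end{definition}

Sections of ellipsoids are ellipsoids, so the two parts of the definition are consistent. Examples are linear preimages of Lorentz cones, and in particular intersections of a subspace with at most two half-spaces.

Let $C\subset X$ be a closed convex cone and let $d_1,\dots,d_r\in C\setminus\{0\}$. Give $E=\spa\{d_j\}$ the Euclidean structure with dual norm $|\xi|^2=\sum_j\xi(d_j)^2$. Its Laplacian is $\sum_j\partial_{d_j}^2$. With this structure we put
\[
\varrho(C;d_1,\dots,d_r)=\varrho(C\cap E).
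\]

\begin{lemma}\label{john}
If a closed convex cone $C\subset X$ is not ellipsoidal, then it contains linearly independent vectors $d_1,d_2,d_3$ with $\varrho(C;d_1,d_2,d_3)>6$.
\end{lemma}

\begin{proof}
Take a finite-dimensional section of $C$ that is not ellipsoidal, and intersect it with a complement of its lineality space. We obtain the cone over a convex body, of dimension at least two, that is not an ellipsoid. A convex body is an ellipsoid if all its plane sections through a fixed interior point are ellipses \cite[(16.12)]{Bus}. So for some three-dimensional $E$, the section $C\cap E$ is the cone over a plane convex body that is not an ellipse.

The ellipse of least area containing this body touches it in at least three points \cite{John}. Let $d_1,d_2,d_3$ be three of them. They are not collinear, so they form a basis of $E$, which we declare orthonormal. The cone over the ellipse is one nappe of a set $\{q\ge0\}$, where $q$ is a quadratic form. We have $\Delta q=2\sum q(d_j)=0$. Let $\Omega\subset\Sp$ be the smooth domain cut out by this nappe. Then $q$ is positive on $\Omega$, vanishes on $\partial\Omega$ and satisfies $-\Delta_\Sp q=6q$. So $6$ is the first Dirichlet eigenvalue of $\Omega$, and only multiples of $q$ attain it. A minimizer for $\varrho(C\cap E)$ lies in $H^1_0(\Omega)$ and vanishes on a nonempty open subset of $\Omega$. Hence $\varrho(C\cap E)>6$.
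\end{proof}

\section{Optimality conditions}\label{S3}

\begin{definition}
A feasible point $\hat x$ is a \emph{local weak Pareto solution} of $(P)$ if no feasible $x$ near $\hat x$ satisfies $f_j(x)<f_j(\hat x)$ for all $j$.
\end{definition}

Fix a feasible point $\hat x$. Put $V=\R^m\times Y\times Z$ and
\[
\Phi(x)=(F(x)-F(\hat x),\,H(x),\,G(x)-G(\hat x))\in V .
\]
The cone of Fritz John multipliers, with $0$ included, is
\[
\Lambda=\{\lambda\in\R^m_+\times Y^*\times N(Q;G(\hat x)):\ \lambda\circ\Phi'(\hat x)=0\},
\]
where $N(Q;\cdot)$ is the normal cone. The Lagrangian is $L_\lambda=\langle\lambda,\Phi\rangle$. The critical cone is $\Cr=\Phi'(\hat x)^{-1}(\mathcal T)$, where
\[
\mathcal T=\R^m_-\times\{0\}\times\overline{\cone}(Q-G(\hat x)).
\]
Omitting the closure defines a convex cone $\Cr_0\subset\Cr$. We make two standing assumptions.
\begin{enumerate}
\item[(A1)] The operator $H'(\hat x)$ has complemented kernel and closed range, and $k=\dim\Lambda$ is finite.
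\item[(A2)] Either $\dim Z<\infty$, or for each $d\in X$ the quotients $t^{-2}R\Phi(\hat x;td)$, with $t>0$ small, form a relatively compact set.
\end{enumerate}
Both hold automatically, for any $X$, when $Y$ and $Z$ are finite-dimensional. We write $\ell$ for the codimension of $H'(\hat x)X$. It satisfies $\ell\le k$.

Identify $\spa\Lambda$ with $\R^k$ by a choice of basis, and define the surjection $\pi\colon V\to\R^k$ by $\lambda\cdot\pi y=\langle\lambda,y\rangle$. Put
\[
\Theta=\pi\circ\Phi,\qquad K=\{y\in\R^k:\ \lambda\cdot y\le0\text{ for all }\lambda\in\Lambda\}.
\]
Then $L_\lambda=\lambda\cdot\Theta$, $\Theta(\hat x)=0$ and $\Theta'(\hat x)=0$. The cone $K$ is closed, convex and pointed, and its polar is $\Lambda$. Consider also
\[
\mathcal O=(\inte\R^m_-)\times\{0\}\times\bigcup_{s>0}s(\inte Q-G(\hat x)).
\]
By the open mapping theorem, the convex cone $\mathcal O+\Phi'(\hat x)X$ is open in $V_1=\R^m\times H'(\hat x)X\times Z$. Its polar is $\Lambda$, so its closure is $\pi^{-1}(K)$. An open convex set is the interior of its closure. Therefore
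\begin{equation}\label{cones}
\pi^{-1}(\spa K)=V_1,\qquad \pi^{-1}(\ri K)=\mathcal O+\Phi'(\hat x)X .
\end{equation}
In particular, $\spa K$ has codimension $\ell$ in $\R^k$.

The next lemma reduces $(P)$ to a statement about maps between finite-dimensional spaces. It applies the second-order variations of \cite{HKLT,PZ94} to a whole polytope of directions at once.

\begin{lemma}\label{reduce}
Let $\hat x$ be a local weak Pareto solution and let $E\subset\ker H'(\hat x)$. There are $t_i\downarrow0$, $\Psi\colon E\to\R^k$ and $c_1>0$ such that $t_i^{-2}\Theta(\hat x+t_ie)\to\Psi(e)$ uniformly on bounded sets, and such that the following holds. For every polytope $\mathcal P\subset\Cr_0\cap E$ and every $\kappa\in\ri K$ there are $C^1$ maps $\gamma_i$ into $D$, defined on any given ball of $E$ for large $i$, for which the maps $\Psi_i=t_i^{-2}\Theta\circ\gamma_i$ satisfy:
\begin{enumerate}[\rm(a)]
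\item $\Psi_i(e)\notin K+\kappa$ for all $e\in\mathcal P$ and all large $i$;
\item uniformly for bounded $e$ and $h$, we have $\gamma_i(e)\to\hat x$, $\Psi_i(e)\to\Psi(e)$, $|\Psi_i'(e)|\le c_1|e|+o(1)$ and
\[
R\Psi_i(e;h)=t_i^{-2}R\Theta(\gamma_i(e);t_ih)+O(t_i)|h|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=X_0\oplus X_1$ with $X_0=\ker H'(\hat x)$, and $Y=Y_1\oplus Y_2$ with $Y_1=H'(\hat x)X$. The implicit function theorem gives a $C^{1,1}$ map $\varphi$, defined near $0\in X_0$, with
\[
\varphi(x)\in\hat x+x+X_1,\quad H(\varphi(x))\in Y_2,\quad\varphi(0)=\hat x,\quad\varphi'(0)x=x .
\]
The maps $W_t(e)=t^{-2}R(\Phi\circ\varphi)(0;te)$ are bounded and equi-Lipschitz on balls of $E$.

For fixed $e$, every sequence $t\to0$ has a subsequence along which $W_t(e)$ converges. If $\dim Z<\infty$, this holds because $W_t(e)\in\R^m\times Y_2\times Z$. Otherwise write $\varphi(te)=\hat x+te+t^2b_t$, with $b_t\in X_1$ bounded. Then
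\[
W_t(e)=t^{-2}R\Phi(\hat x;te)+\Phi'(\hat x)b_t+O(t).
\]
The $Y_1$-component of the left side is zero, and $H'(\hat x)\colon X_1\to Y_1$ is an isomorphism. So $b_t$ converges whenever the first term on the right does, and (A2) applies.

By the Arzel\`a--Ascoli theorem, $W_{t_i}\to W$ uniformly on bounded sets for some $t_i\downarrow0$. Put $\Psi=\pi\circ W$. Since $\Theta'(\hat x)=0$, we have $\Theta(\varphi(te))=\Theta(\hat x+te)+O(t^3)$, which gives the first assertion.

The set $\mathcal P_0=\{e\in\mathcal P:\Psi(e)\in K+\kappa\}$ is compact, and $K+\kappa\subset\ri K$. By \eqref{cones}, for each $e\in\mathcal P_0$ there is $w\in X$ with $W(e)+\Phi'(\hat x)w\in\mathcal O$. The $Y$-component of $W(e)$ lies in $Y_2$, so $w\in X_0$. The first and third factors of $\mathcal O$ are open and convex. A finite partition of unity therefore gives a smooth map $w\colon E\to X_0$ such that, for all $e\in\mathcal P_0$, the first and third components of $W(e)+\Phi'(\hat x)w(e)$ lie in these factors. Put
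\[
\gamma_i(e)=\varphi(t_ie+t_i^2w(e)).
\]

On bounded sets we have $\gamma_i(e)=\hat x+t_ie+O(t_i^2)$ and $\gamma_i'(e)h=t_ih+O(t_i^2)|h|$. Also $\gamma_i'$ has Lipschitz constant $O(t_i^2)$, and $\Theta'(\gamma_i(e))=O(t_i)$. These estimates give (b). For the last formula in (b), use \eqref{lip} and the identity
\[
t_i^2R\Psi_i(e;h)=R\Theta\big(\gamma_i(e);\gamma_i(e+h)-\gamma_i(e)\big)+\Theta'(\gamma_i(e))R\gamma_i(e;h).
\]

Suppose that (a) fails. Along a subsequence, $\Psi_i(e_i)\in K+\kappa$ with $\mathcal P\ni e_i\to e\in\mathcal P_0$. Put $x_i=\gamma_i(e_i)$. By \eqref{cones}, $H(x_i)\in Y_1\cap Y_2=\{0\}$. Moreover
\[
\Phi(x_i)=t_i\Phi'(\hat x)e_i+t_i^2\big(W(e)+\Phi'(\hat x)w(e)+o(1)\big).
\]
Hence $f_j(x_i)<f_j(\hat x)$ for all $j$ and large $i$. Let $z$ be the third component of $W(e)+\Phi'(\hat x)w(e)$. Then $G(x_i)$ is the midpoint of
\[
G(\hat x)+2t_iG'(\hat x)e_i\qquad\text{and}\qquad G(\hat x)+2t_i^2(z+o(1)).
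\]
For large $i$, the first point lies in $Q$ because $\mathcal P$ is a polytope in $\Cr_0$. The second lies in $Q$ by the choice of $w$. So $x_i$ is feasible, which contradicts the optimality of $\hat x$.
\end{proof}

The \emph{first-order data} of $(P)$ consist of the spaces, the set $Q$, the point $\hat x$, and the values and first derivatives of $F,H,G$ at $\hat x$. They determine $\Lambda$, $\Cr$, $\Cr_0$, $k$ and $\ell$. For given first-order data satisfying (A1), let $\mathfrak P$ be the class of all $C^{1,1}$ problems that have these data, satisfy (A2), and have $\hat x$ as a local weak Pareto solution. Our main result is the following.

\begin{theorem}\label{main}
Suppose that $k\ge1$, $\Cr_0=\Cr$ and $\dim\Cr\ge\ell+3$. The following statements are equivalent.
\begin{enumerate}[\rm(a)]
\item For every problem in $\mathfrak P$ there are $\lambda\in\Lambda\setminus\{0\}$ and a limiting Hessian $A\in\Hs L_\lambda(\hat x)$ such that
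\[
A(d,d)\ge0\qquad\text{for all }d\in\Cr .
\]
\item The same holds with a generalized Hessian $A\in\Hs^cL_\lambda(\hat x)$.
\item Either $k=1$ and $\Cr$ is ellipsoidal, or $k=2$ and $\Cr$ is a linear subspace.
\end{enumerate}
The implication {\rm(c)}$\Rightarrow${\rm(a)} holds whatever the dimension of $\Cr$.
\end{theorem}

We begin with the necessary conditions, in a form that does not require $\Cr_0=\Cr$. Part (i) below carries index estimates of the type found in \cite{Aru,AK} over to $C^{1,1}$ data.

\begin{theorem}\label{necessary}
Let $\hat x$ be a local weak Pareto solution of $(P)$. Then $k\ge1$, and the following hold.
\begin{enumerate}[\rm(i)]
\item For every subspace $N\subset\Cr_0$ there are $\lambda\in\Lambda\setminus\{0\}$ and $A\in\Hs L_\lambda(\hat x)$ with index at most $k-1$ on $N$. If $k\ge2$ and $\Lambda$ is not a linear space, then $k-1$ can be replaced by $k-2$.
\item If $k=1$, then for every ellipsoidal cone $S\subset\Cr_0$ there are $\lambda\in\Lambda\setminus\{0\}$ and $A\in\Hs L_\lambda(\hat x)$ such that $A$ is nonnegative on $S$.
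\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{reduce}(a) with $\mathcal P=\{0\}$ is impossible in $\R^0$, so $k\ge1$. The pairs $(\lambda,A)$ with $\lambda\in\Lambda$, $|\lambda|=1$ and $A\in\Hs\Theta(\hat x)$ form a compact set. By the finite intersection property, it suffices to fix a space $E$ spanned by finitely many vectors of $N$, or of $S$, and to find a pair for which $\lambda\cdot A$ has the required property on $E$, or on $S\cap E$. Take $t_i$ and $\Psi$ from Lemma \ref{reduce}, and fix $\kappa\in\ri K$.

We shall apply Lemma \ref{touch} three times, always choosing the parameters in the following order. First we take a point $e_0$ and a constant $c_0$ such that $J(e_0)\le c_0$ for small $\eps$ and large $i$. They will depend only on the limit $\Psi$. Given $\eps$, we then take a closed ball $\mathbb B\ni e_0$, centred at $0$, on whose boundary $\eps\chi>c_0$. Finally we take $i$ large. In each case the constant $c$ of Lemma \ref{touch} is independent of $\eps$.

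\smallskip
\textbf{Step 1.} \emph{If $\lambda\cdot\Psi\ge0$ on an ellipsoidal cone $T$ spanning $E$, then $\lambda\cdot A$ is nonnegative on $T$ for some $A\in\Hs\Theta(\hat x)$.}

If $T$ is the cone \eqref{lor}, put $v=e_1^2-e_2^2-\dots-e_r^2$. If $T=E$, put $v=1$. Take $\Gamma=\R_-$, $e_0\in\inte T$ and
\[
u(e)=t_i^{-2}\lambda\cdot\Theta(\hat x+t_ie)+\eps .
\]
For large $i$ we have $u\ge\eps/2$ on $T\cap\mathbb B$. Thus $J\to\infty$ at the boundary of $T$, and $J$ has a minimum point $e_*$ in the interior of $T\cap\mathbb B$. Lemma \ref{touch} applies with $\nu=1$ and $0<\beta\le c_0$. After rescaling, it gives
\[
\lambda\cdot R\Theta(\hat x+t_ie_*;h)\ge\tfrac12\beta\,v''(h,h)-4c\eps|h|^2
\]
for small $h\in E$. Let $\eps\to0$ along a sequence for which $\beta$ converges, choosing $i$ so that $t_ie_*\to0$. The constant form $v''$ is nonnegative on $T$, so Lemma \ref{jensen} with $r=0$ proves the claim.

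\smallskip
\textbf{Step 2.} \emph{Proof of} (ii). If $K$ is a half-line, apply Lemma \ref{reduce}(a) with $\eps\kappa$ in place of $\kappa$ and let $\eps\to0$. This gives
\begin{equation}\label{sign}
\lambda\cdot\Psi\ge0\quad\text{on }\Cr_0\cap E
\end{equation}
for the unit vector $\lambda\in\Lambda$. If $K=\{0\}$, then on each segment in $\Cr_0\cap E$ the function $\Psi$ is a uniform limit of continuous functions without zeros. So $\Psi$ does not take both signs on $\Cr_0\cap E$, and \eqref{sign} holds for one of the two unit vectors of $\Lambda=\R$. Now apply Step 1 to $T=S\cap E$.

\smallskip
\textbf{Step 3.} \emph{Proof of} (i). Let $\Psi_i$ be the maps of Lemma \ref{reduce} for a polytope containing $\mathbb B$ and for the vector $\eps\kappa$. Then $\Psi_i-\eps\kappa$ takes no value in $K$ on $\mathbb B$.

Take $u=\Psi_i-\eps\kappa$, $v=1$, $\Gamma=K$ and $e_0=0$. The vector $\lambda=\nu$ of Lemma \ref{touch} belongs to $\Lambda$, because $\delta^*(\nu;K)$ is finite. By Lemma \ref{reduce}(b), for large $i$ we have
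\begin{equation}\label{low}
\lambda\cdot R\Theta(\gamma_i(e_*);h)\ge-5c\eps|h|^2
\end{equation}
for small $h$ in a subspace of codimension at most $k-1$. Letting $\eps\to0$ and using Lemma \ref{jensen}, we obtain the first bound.

Now let $k\ge2$ and $K\neq\{0\}$. Choose coordinates in $\R^{k-1}\times\R$ such that $\kappa=(0,-1)$ and
\[
K=\{s(y,-1):\ s\ge0,\ y\in\Gamma\},
\]
with $\Gamma$ compact and convex. Write $\Psi=(u_0,-v_0)$. If $v_0\le0$ on $E$, then Step 1 with $\lambda=(0,1)\in\Lambda$ and $T=E$ gives index $0$.

Otherwise choose $e_0$ with $v_0(e_0)>0$, and put $(u,-v)=\Psi_i-\eps\kappa$. The growth bounds on $v$ and $v'$ follow from Lemma \ref{reduce}(b). On $\mathbb B$ we have $u/v\notin\Gamma$ where $v>0$, and $u\ne0$ where $v=0$. Since $\Gamma$ is bounded, $J\to\infty$ as $v\downarrow0$. So $J$ has a minimum point in $\{v>0\}\cap\inte\mathbb B$, and Lemma \ref{touch} applies with $p=k-1$. The vector $(\nu,\beta)$ has length at least $1$. It lies in $\Lambda$ because $\beta\ge\delta^*(\nu;\Gamma)$. Its normalization $\lambda$ satisfies \eqref{low} on a subspace of codimension at most $k-2$, and Lemma \ref{jensen} completes the proof.
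\end{proof}

For the converse we must turn a finite-dimensional example into a problem with prescribed first-order data.

\begin{lemma}\label{realize}
Let $K'\ne\{0\}$ be a closed convex pointed cone with $K\subset K'\subset\R^k$. Let $\Psi\colon E\to\R^k$ be homogeneous and of class $C^{1,1}$, with $\Psi(e)\notin K'$ for all nonzero $e\in\Cr\cap E$. Then $\mathfrak P$ contains a problem with the following property: for all $\lambda\in\Lambda$ and $A\in\Hs^cL_\lambda(\hat x)$, the form $A|_E$ lies in the closed convex hull of the second derivatives of $\lambda\cdot\Psi$.
\end{lemma}

\begin{proof}
The unit vectors $e\in E$ with $\Psi(e)\in K'$ form a compact set, and they satisfy $\Phi'(\hat x)e\notin\mathcal T$. So there are $\delta>0$ and finitely many $\xi_j\in V^*$, nonpositive on $\mathcal T$, such that
\begin{equation}\label{sep}
\max_j\langle\xi_j,\Phi'(\hat x)e\rangle\ge\delta|e|\qquad\text{whenever }\Psi(e)\in K'.
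\end{equation}
Include among the $\xi_j$ the $m$ coordinate functionals of $\R^m$, and put $\Xi x=(\langle\xi_j,\Phi'(\hat x)x\rangle)_j$. Choose a continuous projection $\Pi\colon X\to E$, a linear right inverse $\iota$ of $\pi$, and a unit vector $\kappa\in K'$. Define a new problem by
\begin{gather*}
\widetilde\Phi(\hat x+x)=\Phi'(\hat x)x+\iota\,\widetilde\Theta(\hat x+x),\\
\widetilde\Theta(\hat x+x)=\Psi(\Pi x)-M|\Xi(x-\Pi x)|^2\kappa .
\end{gather*}
It has the same first-order data, and it satisfies (A2) because $\iota$ has finite rank. Its Lagrangian is $\lambda\cdot\widetilde\Theta$. The second term of $\widetilde\Theta$ is constant along $E$, which proves the assertion about Hessians.

It remains to prove optimality. Let $\hat x+x$ be feasible, with no objective larger than at $\hat x$. Then $\widetilde\Phi(\hat x+x)\in\mathcal T$. Put $e=\Pi x$ and $z=\Xi(x-e)$. Since $\pi\mathcal T\subset K$, we have $\Psi(e)-M|z|^2\kappa\in K'$, and so $\Psi(e)\in K'$. Applying a linear functional that is positive on $K'\setminus\{0\}$, we get $M|z|^2\le c|e|^2$, with $c$ independent of $M$. In particular $\widetilde\Theta(\hat x+x)=O(|e|^2)$. Take $M\ge4c/\delta^2$. By \eqref{sep},
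\[
0\ge\max_j\langle\xi_j,\widetilde\Phi(\hat x+x)\rangle\ge\delta|e|-|z|-O(|e|^2)\ge\tfrac\delta2|e|-O(|e|^2).
\]
For small $x$ this forces $e=0$ and $z=0$. Then $\widetilde\Theta(\hat x+x)=0$ and $F'(\hat x)x=0$, so all objectives have the same values as at $\hat x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(c)$\Rightarrow$(a). For $k=1$, use Theorem \ref{necessary}(ii). Let $k=2$ and let $\Cr$ be a subspace. If $K=\{0\}$, then \eqref{cones} gives a vector $d$ with $\Phi'(\hat x)d\in\mathcal O$. This means that $d\in\Cr$ and $-d\notin\Cr$, which is impossible. So $\Lambda$ is not a linear space, and Theorem \ref{necessary}(i) gives index $0$.

The implication (a)$\Rightarrow$(b) is trivial.

(b)$\Rightarrow$(c). Suppose that (c) fails. Choose a basis $v_1,\dots,v_\ell$ of a complement of $\spa K$, and put $K'=K+\sum_j\R_+v_j$. This cone is closed, convex and pointed, and it has interior points. Its polar is
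\[
\Lambda'=\{\lambda\in\Lambda:\ \lambda\cdot v_j\le0\text{ for all }j\}.
\]
We shall choose two or three independent vectors $d_j\in\Cr$ and declare them an orthonormal basis of their span $E_0$, with coordinates $e_j$. We then construct a homogeneous map $\Psi_0\colon E_0\to\R^k$, smooth off the origin, such that
\begin{equation}\label{goal}
\begin{aligned}
&\Psi_0(e)\notin K'&&\text{for }e\in(\Cr\cap E_0)\setminus\{0\},\\
&\Delta(\lambda\cdot\Psi_0)(e)<0&&\text{for }e\in E_0\setminus\{0\},\ \lambda\in\Lambda'\setminus\{0\}.
\end{aligned}
\end{equation}

\smallskip
\textbf{Case 1.} $k=1$ and $\Cr$ is not ellipsoidal. We may assume $K'=\R_-$. Take $d_1,d_2,d_3$ from Lemma \ref{john}, and let $\Psi_0$ be the function given by Lemma \ref{barrier} for $T=\Cr\cap E_0$.

\smallskip
\textbf{Case 2.} $k=2$ and $\Cr$ is not a subspace. We may assume $K'=\R^2_-$. Choose independent $d_1,d_2,d_3\in\Cr$ with $-d_3\notin\Cr$. Put $q=e_1^2-e_2^2$ and
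\[
T=\{e\in\Cr\cap E_0:\ q(e)=0\}.
\]
This cone lies in a half-space and satisfies $T+d_3\subset T$. It is a null set, so $\varrho(T)=\infty$. Take $g$ from Lemma \ref{barrier} and put
\[
\Psi_0=(\eps g+q,\ \eps g-q).
\]
For small $\eps>0$, compactness gives $\eps g+|q|>0$ on $(\Cr\cap E_0)\setminus\{0\}$. Both components have Laplacian $\eps\Delta g<0$. So \eqref{goal} holds.

\smallskip
\textbf{Case 3.} $k\ge3$. Here a quadratic map suffices, as in the smooth examples of \cite{Ani,Aru}. Take independent $d_1,d_2\in\Cr$ and $\kappa\in\inte K'$. Let $a,b$ be independent vectors in a hyperplane that meets $K'$ only at $0$, and put
\[
\Psi_0(e)=(e_1^2-e_2^2)a+2e_1e_2b+\eps|e|^2\kappa .
\]
For $|e|=1$, the first two terms trace a compact curve disjoint from $K'$. Also $\Delta\Psi_0=4\eps\kappa$. So \eqref{goal} holds for small $\eps>0$.

\smallskip
We must also exclude the multipliers outside $\Lambda'$. Since $\dim\Cr\ge\ell+3$, there are $h_1,\dots,h_\ell\in\Cr$ that are independent modulo $E_0$. On $E=E_0\oplus\spa\{h_j\}$ put
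\[
\Psi\Big(e+\sum_js_jh_j\Big)=\Psi_0(e)-M\sum_js_j^2v_j .
\]
If this value lies in $K'$, then $\Psi_0(e)\in K'$ and $M|s|^2\le c|e|^2$, as in the proof of Lemma \ref{realize}. If this happened at unit vectors of $\Cr\cap E$ for arbitrarily large $M$, a limit of these vectors would contradict \eqref{goal}. So for large $M$, Lemma \ref{realize} applies to $\Psi$ and gives a problem in $\mathfrak P$.

For this problem let $\lambda\in\Lambda\setminus\{0\}$ and $A\in\Hs^cL_\lambda(\hat x)$. If $\lambda\in\Lambda'$, then by \eqref{goal} and homogeneity $\Delta(\lambda\cdot\Psi_0)$ is bounded above by a negative constant. Hence $\sum_jA(d_j,d_j)<0$. If $\lambda\notin\Lambda'$, then $A(h_j,h_j)=-2M\lambda\cdot v_j<0$ for some $j$. In either case $A$ is negative in some critical direction, so (b) fails.
\end{proof}

When $\Cr$ is not ellipsoidal, one generalized Hessian still serves certain parts of it. For a unique multiplier we can describe these parts exactly.

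\begin{theorem}\label{spectral}
Suppose that $\Cr_0=\Cr$ and $\Lambda=\R_+\lambda$ with $\lambda\neq0$. Let $S\subset\Cr$ be a cone, not necessarily convex. The following statements are equivalent.
\begin{enumerate}[\rm(a)]
\item For every problem in $\mathfrak P$, some $A\in\Hs^cL_\lambda(\hat x)$ is nonnegative on $S$.
\item For every finite family $d_1,\dots,d_r\in S\setminus\{0\}$,
\begin{equation}\label{crit}
\varrho(\Cr;d_1,\dots,d_r)\le2\dim\spa\{d_1,\dots,d_r\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Identify $\lambda$ with $1\in\R$, so that $K=\R_-$. Given a family $d_1,\dots,d_r$, let $E$ be its span, with the Laplacian $\sum\partial^2_{d_j}$.

Suppose that \eqref{crit} fails. Then $\Cr\cap E$ spans $E$ and differs from $E$, so it is not a subspace. Lemma \ref{barrier} gives a function $g$ for $T=\Cr\cap E$. Apply Lemma \ref{realize} with $\Psi=g$ and $K'=K$. In the resulting problem, every $A\in\Hs^cL_\lambda(\hat x)$ satisfies $\sum A(d_j,d_j)<0$. So (a) fails.

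Conversely, assume (b) and consider a problem in $\mathfrak P$. We claim that for each $E'\supset E$ some $A'\in\Hs_{E'}L_\lambda(\hat x)$ satisfies $\sum A'(d_j,d_j)\ge0$. Otherwise $\sum\partial^2_{d_j}L_\lambda\le-c<0$ almost everywhere near $\hat x$ in $\hat x+E'$. Mollify in $E'$, restrict to $\hat x+E$ and pass to the limit. This shows that the same inequality holds near $\hat x$ in $\hat x+E$, in the sense of distributions. Hence the limit $\Psi$ of Lemma \ref{reduce} satisfies $\Delta\Psi\le-c$. But $\Psi$ has a Lipschitz gradient, vanishes to first order at $0$, and is nonnegative on $\Cr\cap E$ by \eqref{sign}. This contradicts Lemma \ref{fat} and proves the claim.

By Proposition \ref{basic}(ii), some $A\in\Hs L_\lambda(\hat x)$ satisfies $\sum A(d_j,d_j)\ge0$. The same holds for the family $\sqrt{\alpha_j}\,d_j$, for any $\alpha_j>0$. So the compact convex set
\[
\{(A(d_1,d_1),\dots,A(d_r,d_r)):\ A\in\Hs^cL_\lambda(\hat x)\}
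\]
cannot be strictly separated from $\R^r_+$, and therefore meets it. Thus each finite subset of $S$ is served by one generalized Hessian. The compactness of $\Hs^cL_\lambda(\hat x)$ gives (a).
\end{proof}

\begin{remark}
Let $B_1,\dots,B_r$ be independent standard Brownian motions, and let $\tau$ be the exit time of $\sum_j(1+B_j(t))d_j$ from $\Cr$. Write $n$ for the dimension and $\varrho$ for the eigenvalue in \eqref{crit}. For $n\geq2$ and $\varrho>0$, the probability that $\tau>t$ decays like $t^{-\gamma/2}$, where $\gamma>0$ and $\gamma(\gamma+n-2)=\varrho$; see \cite{DeB}. So \eqref{crit} says that $\tau$ has infinite mean.

Any two critical directions pass the test, since the cone they generate is ellipsoidal. Three need not. For the edges of $\R^3_+$ the eigenfunction is $e_1e_2e_3$, and $\varrho=12>6$.
\end{remark}

\begin{remark}
(i) The hypothesis $\Cr_0=\Cr$ holds when $Q$ is polyhedral, or is a cone with vertex $G(\hat x)$. If $Q$ is $C^2$-cone reducible in the sense of \cite{BS}, as Lorentz and semidefinite cones are, it holds after $G$ is composed with the reducing map. The curvature of $Q$ is then part of the Hessian of the Lagrangian. For other sets $Q$ we make no claim about directions outside $\Cr_0$.

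(ii) It matters that second-order information is attached to the Lagrangian as a whole. In \cite[Theorem 3.3]{HKLT}, subsets of the weak second derivatives $H''(\hat x;d)$ and $G''(\hat x;d)$ are chosen independently, and this is too much freedom. Let $\phi(s)=s^2\sin\log|s|$, and minimize $x_3$ subject to $H=x_2-\phi(x_1)=0$ and $G=x_2-\phi(x_1)-x_3\le0$. The origin is a solution, with multipliers $\R_+(1,-1,1)$. For $d=(1,0,0)$ both derivatives equal $[-2,2]$, and the choices $\{2\}$ and $\{-2\}$ would give $0\ge4$. Our proofs do not use that theorem.
\end{remark}

We close with two consequences. The second contains a $C^{1,1}$ version of Yuan's lemma.

\begin{corollary}
\begin{enumerate}[\rm(i)]
\item Let $m=1$, $Y=\R^p$ and $Q=\R^s_-$. Let $\hat x$ be a Karush--Kuhn--Tucker point at which the active constraints have linearly independent derivatives, and let $b$ be the number of active inequalities with zero multiplier. If $b\le2$, then in every problem of $\mathfrak P$ the Lagrangian has a limiting Hessian that is nonnegative on $\Cr$. If $b\ge3$, then in some problem of $\mathfrak P$ no generalized Hessian of the Lagrangian is nonnegative on $\Cr$.
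\item Let $m=2$, let the constraint $G(x)\in Q$ be absent, and let $H'(\hat x)$ be surjective with complemented kernel. If $\hat x$ is a local weak Pareto solution, then there are $\lambda\in\Lambda\setminus\{0\}$ and $A\in\Hs L_\lambda(\hat x)$ such that $A$ is nonnegative on $\Cr$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $k=1$ and $\ell=0$, and $\Cr_0=\Cr$ is isomorphic to the product of $\R^b_+$ and a subspace. This cone is ellipsoidal exactly when $b\le2$, and it has dimension at least $3$ otherwise. Apply Theorem \ref{main}.

In (ii) a multiplier is determined by its component in $\R^2_+$, so $k$ is $1$ or $2$. The cone $\Cr$ is cut out of $\ker H'(\hat x)$ by two linear inequalities, so it is ellipsoidal. If $k=2$, then $F'(\hat x)$ vanishes on $\ker H'(\hat x)$, and $\Cr$ is this subspace. In both cases statement (c) of Theorem \ref{main} holds.
\end{proof}

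\end{document}
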